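# The Sample–Accuracy Trade-off of Outlier-Robust PCA at Fixed Rank: An Algorithm with Matching Statistical Query and Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study standard and sparse PCA when a fixed fraction $\rho<1$ of the data are added outliers. Each authentic sample is a sub-Gaussian signal of fixed rank and strength plus standard Gaussian noise. Let $p$ be the dimension, $\beta$ the sparsity, and $r=\min\{\beta,\sqrt p\}$. For every integer $m\ge1$ we define an accuracy level by a variational problem that involves neither $p$ nor $\beta$.

For all but countably many $\rho$, a polynomial-time algorithm comes arbitrarily close to this level from $r^{2m}\,\mathrm{polylog}(p)$ samples, even if the outliers depend on the authentic data. At sample sizes up to $r^{2m+2-\epsilon}$, statistical query algorithms with $\exp(r^{o(1)})$ queries cannot improve on it. Any algorithm that does so solves a testing problem that is hard for low-degree polynomials. The results cover expressed variance and subspace distance, for single estimates and for lists. They are asymptotic, and the constants are very large.

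## 1. Introduction

Principal component analysis (PCA) is easily misled by outliers. Xu et al. (2013) showed that a constant fraction of arbitrary outliers can nevertheless be tolerated in high dimension. Yang & Xu (2015) extended this to sparse and other PCA-like algorithms, and bounded the expressed variance and the subspace distance of the output. Their bounds come with no converse. Their asymptotic guarantee on the expressed variance also stays below one for every fixed $\rho>0$, although the signal strength diverges. This leaves the basic question open: *for a given signal, outlier fraction and sample size, how accurate can an efficient algorithm be?*

Later work found the right order of the error for small $\rho$. Balakrishnan et al. (2017) solved robust sparse PCA from about $\beta^2$ samples. Jambulapati et al. (2020) captured a $1-O(\rho\log(1/\rho))$ fraction of the top variance. Diakonikolas et al. (2024) reached the optimal error up to a constant factor for a sparse Gaussian spike under Huber contamination.

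A second line of work trades samples for accuracy, mainly in mean estimation. Higher moments reduce the error when a list of answers is allowed (Diakonikolas et al., 2018b; Chen et al., 2025). Moment-matching constructions give lower bounds (Diakonikolas et al., 2017). These upper and lower bounds typically differ by constant factors in the error or in the exponent of the sample size.

We determine the accuracy and the exponent together, in the model of Yang & Xu with fixed rank and signal strength. In the classical theory of Huber (1964), densities $p_\xi$ can be confused with each other exactly when $(1-\rho)\int\max_\xi p_\xi\le1$. We show that the same rule governs efficient estimation from between $r^{2m}$ and $r^{2m+2}$ samples, once each density is multiplied by an explicit factor. This factor is the cost of hiding part of the signal from polynomials of degree $2m$. The lower bounds hold for statistical queries and low-degree polynomials. To our knowledge, no such matching result was known for robust PCA, even for one Gaussian spike and $m=1$.

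Several ingredients have precedents:

- Diakonikolas et al. (2018a) combined filtering with exhaustive search in a small subspace.
- Diakonikolas et al. (2025) grew a subspace from moments computed in cells, for multi-index models with clean covariates.
- Our stopping rule is the pigeonhole argument of strong regularity (Alon et al., 2000).
- The lower bounds use conditional moment matching (Diakonikolas et al., 2017; 2019), the correlation method of Feldman et al. (2017), and a low-degree calculation like that of Mao & Wein (2021).

What we add is the variational formula, a convex filter that loses almost no authentic samples at any $\rho<1$, and the proof that the two bounds meet.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. A *contraction* is a matrix with $\|B\|\le1$. The letters $g,g'$ denote independent standard Gaussian vectors, and $\varphi$ is their density. The Hermite tensor of order $j$ is $\mathrm{He}_j(y)=\mathbb E(y+\sqrt{-1}\,g)^{\otimes j}$. Throughout, $\alpha=1-\rho$.

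## 2. Algorithms

We describe the model, then the accuracy level that we aim for, and then the algorithm.

### 2.1. Problem Setup

Fix $d,k\ge1$ and $\sigma>0$. Fix a nonempty weakly compact class $\mathcal V$ of laws on $\mathbb R^d$, each satisfying
$$\mathbb E\exp(\|x\|^2/\sigma^2)\le2,\qquad \Lambda_\nu:=\mathbb E\,xx^\top\succ0 .$$
The authentic samples are i.i.d. copies of
$$z=Vx+g,\qquad x\sim\nu .$$
The law $\nu\in\mathcal V$ is unknown. So is $V\in\mathbb R^{p\times d}$, which has orthonormal columns and at most $\beta$ nonzero rows. This is the model $z=Ax+g$ with the scale of $A$ absorbed into $\nu$. Standard PCA is the case $\beta=p$.

A fixed number, at least $\alpha n$, of authentic samples is drawn. An adversary inspects them, adds arbitrary points and reorders, which gives $y_1,\dots,y_n$. The algorithm knows $\rho$, $\beta$ and $\mathcal V$. Only $p$, $\beta$ and $n$ grow.

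The output is a list of $L$ contractions $W_1,\dots,W_L\in\mathbb R^{p\times k}$. The case $L=1$ is ordinary estimation. The *score* of the output is $\max_l R(\nu,W_l^\top V)$, where $R$ is a fixed continuous function. The two usual metrics correspond to
$$R_{\rm EV}(\nu,B)=\frac{\operatorname{tr}(B\Lambda_\nu B^\top)}{\sum_{i\le k}\lambda_i(\Lambda_\nu)}\quad(k\le d),\qquad R_{\rm SD}(\nu,B)=-\sqrt{d-\|B\|_F^2}\quad(k=d).$$
Neither decreases when $W_l$ is replaced by an orthonormal basis of a $k$-dimensional space containing its range.

### 2.2. General Formulation of the Attainable Accuracy

Suppose that an algorithm has found a $D$-dimensional subspace with orthonormal basis $Q$. The visible part of the signal is the contraction $U=Q^\top V$. The hidden part has Gram matrix $H=I-U^\top U$. An authentic sample has visible and hidden coordinates
$$a=Ux+g\in\mathbb R^D,\qquad b=H^{1/2}x+g'\in\mathbb R^d .$$
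We call $(\nu,U)$ a *parameter* and write $p_{\nu,U}$ for the density of $a$.

**Definition 1.** Let $\Psi_m$ be the set of nonnegative polynomials $\psi$ on $\mathbb R^d$ with degree at most $2m$ and $\mathbb E\psi(g)=1$. The *inflated density* is
$$f_{\nu,U}(a)=p_{\nu,U}(a)\,\sup_{\psi\in\Psi_m}\mathbb E[\psi(b)\mid a].\tag{1}$$

Taking $\psi=1$ shows that $f_{\nu,U}\ge p_{\nu,U}$. Equality holds when $H=0$.

**Definition 2.** A nonempty finite set $\mathcal K$ of parameters with a common $D$ is *$\rho$-confusable* if $(1-\rho)\int\max_{\mathcal K}f_{\nu,U}\le1$. Define
$$\mathrm{Opt}_{m,L}(\rho)=\inf_{D,\ \mathcal K}\ \max_{B_1,\dots,B_L}\ \min_{(\nu,U)\in\mathcal K}\ \max_{l}R(\nu,B_l^\top U),\tag{2}$$
where $\mathcal K$ is $\rho$-confusable and the $B_l$ are $D\times k$ contractions. Let $\mathrm{Opt}_{m,\infty}(\rho)$ be the same infimum restricted to singletons $\mathcal K$.

These quantities are non-increasing in $\rho$ and non-decreasing in $m$ and $L$.

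### 2.3. Outlier-Robust Algorithm

The algorithm grows a subspace, cuts it into cells, and filters each cell separately.

For a tensor $T$ of order $j$, put $\|T\|_\circ=\beta^{j/2}\|T\|_\infty$ if $\beta^2\le p$. Otherwise let $\|T\|_\circ$ be the spectral norm of its $p^{\lfloor j/2\rfloor}\times p^{\lceil j/2\rceil}$ flattening. For weights $w$, put $T_j(w)=\frac1n\sum_iw_i\mathrm{He}_j(y_i)$. With $K=(\log p)^{1/4}$, the filter for a set $Y$ of samples is the convex program
$$\max_{w\in[0,1]^Y,\ T'_1,\dots,T'_{2m}}\ \frac1n\sum_{i\in Y}w_i-\mu\sum_{j=1}^{2m}\Big(\|T_j'\|_F+K\|T_j(w)-T_j'\|_\circ\Big).\tag{3}$$
The program keeps any group of points whose effect on the moments is small in Frobenius norm. We show that every group of authentic points is of this kind, up to a term that is negligible in $\|\cdot\|_\circ$. The tensors $T'_j$ can be large in only boundedly many directions, and these directions are added to the subspace.

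For a cube $P\subset\mathbb R^D$, define
$$F_{\nu,U,H}(P)=\sup_{\psi\in\Psi_m}\mathbb E\big[\mathbf 1\{Ux+g\in P\}\,\psi(H^{1/2}x+g')\big].$$
We omit $H$ when it equals $I-U^\top U$. Appendix A fixes constants $\eta$, $t_{\max}$ and $C_1$. For each $D$ it also fixes a finite family $\mathcal P_D$ of disjoint cubes and a finite net $\mathcal N_D$ of parameters.

**Algorithm 1** Cellwise Robust PCA

**Input:** samples $y_1,\dots,y_n$, integers $m,L$, accuracy $\delta$.

1. Set $S_0=\{1\}$ and $\mathcal W_0=\operatorname{span}(e_1)$. Perform Steps 2–5 for $t=0,\dots,t_{\max}-1$.
2. Let $Q_t$ be an orthonormal basis of $\mathcal W_t$ and $D=\dim\mathcal W_t$. Put $\mu_t=(\eta/(2C_1|\mathcal P_D|))^2$.
3. For each $P\in\mathcal P_D$, solve (3) with $\mu=\mu_t$ on $Y_P=\{i:Q_t^\top y_i\in P\}$.
4. Flatten each resulting $T'_j$ to a $p\times p^{j-1}$ matrix. Let $G_t$ be the sum of $T_j'T_j'^\top$ over all cells and all $j$.
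5. Put $S_{t+1}=S_t\cup\{i:(G_t)_{ii}\ge\mu_t/\beta\}$. Form $\mathcal W_{t+1}$ by adding to $\mathcal W_t$ those eigenvectors of the $S_{t+1}\times S_{t+1}$ block of $G_t$ whose eigenvalue is at least $\mu_t$.
6. Draw $t$ uniformly from $\{0,\dots,t_{\max}-1\}$. Using the cells of that round, set
$$\hat{\mathcal K}=\Big\{(\nu,U)\in\mathcal N_D:\ \sum_P\big(\alpha F_{\nu,U}(P)-|Y_P|/n\big)_+\le3\eta\Big\}.$$
7. Find $B_1,\dots,B_L$ solving the max–min problem in (2) for $\hat{\mathcal K}$ to within $\delta/3$. Return $Q_tB_1,\dots,Q_tB_L$, or zeros if $\hat{\mathcal K}$ is empty.

## 3. Theoretical Guarantees

Recall that $r=\min\{\beta,\sqrt p\}$. All proofs are in the appendices.

### 3.1. Accuracy of the Algorithm

**Theorem 1.** *In the setting of Section 2.1, fix $m,L\ge1$, $\rho\in(0,1)$ and $\delta\in(0,1-\rho)$. Suppose that $p$ is large enough and*
$$n\ge r^{2m}(\log p)^{2m+2}.$$
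*Then for every $\nu$, every $V$ and every adversary, Algorithm 1 has score at least*
$$\mathrm{Opt}_{m,L}(\rho+\delta)-\delta$$
*with probability at least $1-\delta$. Its outputs have $O(\beta)$ nonzero rows.*

**Remark.** The theorem applies in particular when $V$ is non-negative. The hard instances below have mixed signs, so we make no optimality claim for that case.

### 3.2. Matching Lower Bounds

A *Huber instance* is a distribution $\alpha\,\mathrm{Law}(Vx+g)+\rho\,\mathbb Q$, with $\mathbb Q$ arbitrary, from which samples are drawn independently. A *statistical query (SQ) algorithm of sample size $n$* asks for means of $[-1,1]$-valued functions. It must accept any answers that are accurate to $n^{-1/2}$.

**Theorem 2.** *Fix $m,L\ge1$, $\rho\in(0,1)$, $\delta\in(0,\rho)$ and $\epsilon\in(0,1)$, and put $\kappa=\epsilon/(4m+4)$. There is $\delta_0>0$ such that the following holds when $r$ is large enough and $n\le r^{2m+2-\epsilon}$. Call an algorithm successful if, on every Huber instance, its score exceeds*
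$$\mathrm{Opt}_{m,L}(\rho-\delta)+\delta$$
*with probability at least $1-\delta_0$.*

*(a) No SQ algorithm of sample size $n$ with at most $\exp(r^{\kappa/2})$ queries is successful.*

*(b) A successful algorithm using $n$ samples yields, with polynomial overhead, a test with advantage at least $\delta_0$ between two distributions on $n+\lceil\log r\rceil$ samples. For this pair, every polynomial $\Phi$ of degree at most $r^\kappa$ satisfies*
$$\mathbb E_{\rm planted}\Phi\le(1+o(1))\,(\mathbb E_{\rm null}\Phi^2)^{1/2}.$$

**Remark.** A monotone function has countably many discontinuities. At every other $\rho$, Theorems 1 and 2 meet as $\delta\to0$. They identify $\mathrm{Opt}_{m,L}(\rho)$ as the attainable accuracy throughout the range
$$r^{2m}(\log p)^{2m+2}\le n\le r^{2m+2-\epsilon}.$$
In this sense the accuracy is a step function of the sample exponent, and adaptive outliers are no more harmful than independent ones. Theorem 2 is not an unconditional bound on all polynomial-time algorithms. It is informative about polynomial time when $r$ exceeds every power of $\log p$.

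Although (2) ranges over all $D$, it is approximated by finite-dimensional problems.

**Proposition 1.** *For every $\delta>0$ there is $J$ such that restricting (2) to $|\mathcal K|\le J$ and $D\le Jd$ changes its value by at most $\delta$. Moreover, $\mathrm{Opt}_{m,L}(\rho)\to\mathrm{Opt}_{m,\infty}(\rho)$ as $L\to\infty$.*

### 3.3. Complexity

Algorithm 1 solves a bounded number of semidefinite programs of size $(np^m)^{O(1)}$. We treat their solutions as exact, since an additive error $o(1)$ does not affect the proof. Steps 6 and 7 use only the cell counts and finite tables that do not depend on $p$. The running time is therefore a constant times $(np^m)^{O(1)}$. This constant, the constant in $O(\beta)$, and the least admissible $p$ are bounded only by iterated exponentials. The algorithm is not meant to be practical.

## 4. Explicit Results

In place of experiments, we evaluate (2) for the expressed variance when $\mathcal V$ consists of one law.

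First let $d=k=1$ and $\theta=\mathbb Ex^2$. For $\gamma\in[0,1]$, put $a=\sqrt\gamma\,x+g$ and $b=\sqrt{1-\gamma}\,x+g'$. With $h_0,h_1,\dots$ the orthonormal Hermite polynomials, define
$$I_m(\gamma)=\mathbb E\,\lambda_{\max}\Big(\big(\mathbb E[h_i(b)h_j(b)\mid a]\big)_{0\le i,j\le m}\Big).$$

**Corollary 1.** *For $d=k=1$ and $\rho\in(0,1)$,*
$$\mathrm{Opt}_{m,\infty}(\rho)=\min\{\gamma\in[0,1]:(1-\rho)I_m(\gamma)\le1\}.$$
*There is $c=c(\rho,\nu)>0$ such that for all $m$,*
$$\frac cm\le1-\mathrm{Opt}_{m,\infty}(\rho)\le\frac{\rho}{(1-\rho)\theta m}.$$

So expressed variance $1-\delta$ with a bounded list corresponds to sample size $r^{\Theta(1/\delta)}$. For Gaussian $x$ and $m=1$, the eigenvalue has a closed form:
$$I_1(\gamma)=1+\frac{\theta(1-\gamma)}2+\mathbb E\sqrt{\frac{v^2(1+\theta\gamma g^2)^2}{4}+v\theta\gamma g^2},\qquad v=\frac{\theta(1-\gamma)}{1+\theta\gamma}.$$

The level in Corollary 1 is positive exactly when $(1-\rho)I_m(0)>1$. For a Gaussian spike with $\theta=1/4$, we have $I_1(0)=1.25$ and $I_2(0)\approx1.642$. Nontrivial recovery with a bounded list thus starts near $r^2$ samples if $\rho<0.2$, and near $r^4$ samples if $0.2<\rho<0.39$.

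The next corollary concerns ordinary estimators.

**Corollary 2.** *Let $\nu=\mathcal N(0,\theta I_d)$, $k=d$ and $\rho<1/2$.*

*(a) If $d=1$, then $\mathrm{Opt}_{1,1}(\rho)\ge1-C(\rho)/\theta$.*

*(b) If $\theta\le\rho/(1-\rho)$, then $\mathrm{Opt}_{1,1}(\rho)=0$, whereas $\mathrm{Opt}_{2,1}(\rho)\ge1-C(\rho,\theta)/\sqrt d$.*

By (a), for one Gaussian spike the loss caused by any $\rho<1/2$ vanishes as the signal grows. By (b), one step of the trade-off can take the expressed variance from zero to nearly one.

## 5. Conclusion

For signals of fixed rank and strength in Gaussian noise, Huber's confusability rule with inflated densities gives the accuracy that Algorithm 1 attains. It also gives the limit for statistical query algorithms and the low-degree barrier. We have not treated growing rank, adversaries that delete authentic samples, or the transition windows $n=r^{2m+o(1)}$.

## Appendix A. Proof of Theorem 1 and Proposition 1

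In this appendix $C$ and $C_1$ depend only on $d,m,\sigma$. Constants in $O(\cdot)$ may depend on all fixed quantities. Fix a metric for weak convergence on $\mathcal V$. The distance between two parameters is $\max\{\mathrm{dist}(\nu,\nu'),\|U-U'\|\}$.

**Lemma 1.** *(i) For disjoint cubes and $0\preceq H,H'\preceq I$,*
$$\sum_P|F_{\nu,U,H}(P)-F_{\nu,U,H'}(P)|\le C\|H-H'\|^{1/2}.$$
*(ii) For all $D$ and $\eta>0$ there is a finite family $\mathcal P_D$ of disjoint cubes such that every parameter satisfies*
$$\Big\|f_{\nu,U}-\sum_P\mathbf 1_P\,F_{\nu,U}(P)/\mathrm{vol}(P)\Big\|_{L^1}\le\eta .$$

*Proof.* The set $\Psi_m$ is compact, because $\mathbb E|\psi(g)|$ is a norm on a finite-dimensional space. Put $\psi_H(x)=\mathbb E_{g'}\psi(H^{1/2}x+g')$. Since $\|H^{1/2}-H'^{1/2}\|\le\|H-H'\|^{1/2}$,
$$0\le\psi_H(x)\le C(1+\|x\|)^{2m},\qquad|\psi_H(x)-\psi_{H'}(x)|\le C\|H-H'\|^{1/2}(1+\|x\|)^{2m}.$$
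Multiplying the second bound by $\mathbf 1\{Ux+g\in P\}$, taking expectations and summing gives (i).

For (ii), write $f_{\nu,U}(a)=\sup_\psi\mathbb E[\varphi(a-Ux)\psi_H(x)]$. By the first bound, its integral outside a large box is uniformly small. The functions under the supremum are uniformly Lipschitz in $a$, so it suffices to cut the box into small cubes. ∎

**Lemma 2.** *For every $\varepsilon>0$ there are $\tau$ and $J$, independent of $D$, such that:*

*(i) $\alpha\Pr(|g+\langle u,x\rangle|>\tau)\ge5\Pr(|g|>\tau)$ for all $\nu\in\mathcal V$ and $\|u\|\ge\varepsilon$;*

*(ii) any $J$ parameters at pairwise distance more than $\varepsilon$ satisfy $\alpha\int\max p_{\nu,U}>2$.*

*Proof.* (i) By compactness, $\lambda_{\min}(\Lambda_\nu)$ is bounded below on $\mathcal V$. The Paley–Zygmund inequality then gives $\varepsilon'>0$ with $\Pr(|\langle u,x\rangle|\ge\varepsilon')\ge\varepsilon'$ uniformly. The left side is at least $\alpha\varepsilon'\Pr(g>\tau-\varepsilon')$, and the ratio of this to $\Pr(|g|>\tau)$ diverges with $\tau$.

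(ii) Take $\tau$ from (i) with $\varepsilon/4$ in place of $\varepsilon$. Put $q=\Pr(|g|>\tau)$ and $N=\lceil1/q\rceil$. We select members greedily. Let $\Pi$ project onto the columns of the members selected so far. If some member has $\|(I-\Pi)U\|\ge\varepsilon/4$, select it as $(\nu_j,U_j)$, and let $u_j$ be the top left singular vector of $(I-\Pi)U_j$.

Suppose this stops before $N$ steps. Then the pairs $(\nu,\Pi U)$ are $\varepsilon/2$-separated in the product of $\mathcal V$ and a unit ball of dimension at most $Nd^2$. Choose $J$ too large for this to happen.

We thus obtain orthonormal $u_1,\dots,u_N$ with $\|U_j^\top u_j\|\ge\varepsilon/4$ and $U_j^\top u_i=0$ for $i>j$. The events
$$A_j=\{|\langle a,u_j\rangle|>\tau,\ \ |\langle a,u_i\rangle|\le\tau\text{ for all }i>j\}$$
are disjoint. Under $p_{\nu_j,U_j}$, the coordinates with $i>j$ are independent noise. Hence
$$\alpha\int\max p_{\nu,U}\ge\sum_{j=1}^N5q(1-q)^{N-j}\ge5(1-e^{-1})>2.\qquad∎$$

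**Choice of constants.** Choose $\varepsilon_0$ so that $R$ changes by at most $\delta/3$ when both arguments move by at most $\varepsilon_0$. Take $J$ from Lemma 2 with $\varepsilon=\varepsilon_0$. With $C$ from Lemma 1(i), set
$$\eta=\delta/(4J),\qquad t_{\max}=\lceil2C^2d/(\eta^2\delta)\rceil .$$
Take $\mathcal P_D$ from Lemma 1(ii). Each $F_{\nu,U}(P)$ is continuous on the compact set of parameters. So we can choose a finite $\mathcal N_D$ that approximates every parameter within $\varepsilon_0$ in distance and within $\eta$ in $\sum_P|F(P)-F'(P)|$.

The next lemma is the only place where $r^{2m}$ samples are needed. Define the norm
$$\|T\|_\diamond=\min_{T'}\big(\|T'\|_F+K\|T-T'\|_\circ\big).$$

**Lemma 3.** *With probability $1-o(1)$, every $w\in[0,1]^n$ supported on authentic samples satisfies $\sum_{j=1}^{2m}\|T_j(w)\|_\diamond\le C$.*

*Proof.* By duality, $\|T\|_\diamond=\max_{X\in\mathcal X}\langle T,X\rangle$, where $\mathcal X=\{X:\|X\|_F\le1,\ \|X\|_\circ^*\le K\}$. Hence, summing over authentic samples,
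$$\|T_j(w)\|_\diamond\le\sup_{X\in\mathcal X}\frac1n\sum_i|\langle X,\mathrm{He}_j(z_i)\rangle|.$$
We have $\mathrm{He}_j(g+u)=\sum_l\binom jl\mathrm{Sym}(\mathrm{He}_l(g)\otimes u^{\otimes(j-l)})$ and $\mathbb E\langle X,\mathrm{He}_l(g)\rangle^2\le l!\,\|X\|_F^2$. Therefore
$$\mathbb E\langle X,\mathrm{He}_j(z)\rangle^2\le C\|X\|_F^2.\tag{4}$$
So each average in the supremum has mean at most $C$. By symmetrization and the contraction principle, the expected largest deviation from the mean is at most $4K\,\mathbb E\|Z\|_\circ$. Here $Z=\frac1n\sum_i\pm\mathrm{He}_j(z_i)$ with independent random signs. By Markov's inequality, it suffices to show $\mathbb E\|Z\|_\circ=O((\log p)^{-1/2})$.

Each entry of $\mathrm{He}_j(z)$ has $L^q$ norm at most $Cq^{j/2}$, because the coordinates of $z$ are sub-Gaussian.

If $\beta^2\le p$, apply the Khintchine and Minkowski inequalities to each entry with $q=2j\log p$. This gives
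$$\mathbb E\|Z\|_\circ\le C\beta^{m}(\log p)^{m+1/2}/\sqrt n .$$

If $\beta^2>p$, we use the following bound of Tropp (2016). For independent centered $d_1\times d_2$ matrices $M_i$,
$$\mathbb E\Big\|\sum M_i\Big\|\le\sqrt{\ell v}+\ell\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2},$$
where $\ell=O(\log(d_1+d_2))$ and $v=\max\{\|\sum\mathbb EM_iM_i^\top\|,\|\sum\mathbb EM_i^\top M_i\|\}$. Both sides of our flattening have size at most $p^m$, so (4) gives $v\le Cnp^m$. The entrywise bound with $q=2\log n$ gives $\mathbb E\max_i\|\mathrm{He}_j(z_i)\|_F^2\le Cp^{2m}(\log n)^{2m}$. Thus
$$\mathbb E\|Z\|_\circ\le C\sqrt{p^m\log p/n}+Cp^m(\log n)^m(\log p)/n .$$
In both cases the assumption on $n$ gives the claim. ∎

The value of (3) is nonnegative, as the zero solution shows. So its optimizer satisfies
$$\sum_j\|T'_j\|_F\le1/\mu,\qquad\|T_j(w)-T_j'\|_\circ\le1/(\mu K).\tag{5}$$
Hence $\operatorname{tr}G_t\le|\mathcal P_D|/\mu_t^2$. By induction on $t$, we get $\dim\mathcal W_t=O(1)$ and $|S_t|=O(\beta)$. Also, $\mathcal W_t$ is supported on $S_t$, and $\mu_t$ is bounded below by a positive constant.

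Put $U_t=Q_t^\top V$ and $H_t=I-U_t^\top U_t$.

**Lemma 4.** *With probability $1-o(1)$, for every adversary, round $t$ and cell $P$,*
$$\alpha F_{\nu,U_t,H_{t+1}}(P)\le|Y_P|/n+\eta/|\mathcal P_D| .$$

*Proof.* Write $\mu=\mu_t$ and $S=S_{t+1}$, and let $w$ solve (3) on $Y_P$.

*Step 1: few authentic samples are lost.* Raise the weight of every authentic sample in $Y_P$ to one. By Lemma 3 and the triangle inequality, the penalty grows by at most $C\mu$. Optimality of $w$ gives
$$\frac1n\sum_{i\in Y_P\text{ authentic}}(1-w_i)\le C\mu.\tag{6}$$

*Step 2: the hidden directions have nearly Gaussian moments.* Let $\Pi$ project onto $\mathcal W_{t+1}$. Take a polar decomposition $(I-\Pi)V=EH_{t+1}^{1/2}$, where $E$ has $d$ orthonormal columns orthogonal to $\mathcal W_{t+1}$. We may take $E$ supported on $S$, the support of $V$, and at most $d$ further coordinates. Then $E^\top V=H_{t+1}^{1/2}$, and $E$ has at most $2\beta$ nonzero rows outside $S$.

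Split a column of $E$ as $u=u_S+u_{S^c}$. The part $u_S$ is orthogonal to $\mathcal W_{t+1}$, so $u_S^\top G_tu_S\le\mu$. The block of $G_t$ on the support of $u_{S^c}$ has trace at most $2\mu$. Hence $\|G_t^{1/2}u\|\le3\sqrt\mu$.

Let $u_1,\dots,u_j$ be columns of $E$. They have $O(\beta)$ nonzero entries, so by (5),
$$|\langle T_j(w),u_1\otimes\dots\otimes u_j\rangle|\le\|G_t^{1/2}u_1\|+O(\|T_j(w)-T'_j\|_\circ)\le3\sqrt\mu+o(1).$$
Every $\psi\in\Psi_m$ has constant Hermite coefficient one and bounded other coefficients. Therefore
$$\frac1n\sum_{i\in Y_P}w_i\,\psi(E^\top y_i)\le|Y_P|/n+C\sqrt\mu+o(1).\tag{7}$$

*Step 3: passing to the population.* Put $\Gamma=\mu^{-1/2}$. Consider the functions
$$z\mapsto\mathbf 1\{Q^\top z\in P\}\min\{\psi(E^\top z),\Gamma\},$$
where $\psi\in\Psi_m$ and $Q,E$ have $O(\beta)$ nonzero rows. For a fixed support, their subgraphs are defined by $O(1)$ polynomial inequalities of bounded degree in $O(\beta)$ parameters. Such a class has VC dimension $O(\beta)$ (Goldberg & Jerrum, 1995). The union over supports has VC dimension $O(\beta\log p)$.

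Since $n\ge\beta\log^4p$, the authentic averages of these functions converge uniformly to their means. This covers the data-dependent pair $(Q_t,E)$, and only $O(1)$ choices of $(P,\Gamma)$ can occur.

For a fresh authentic $z$, the pair $(Q_t^\top z,E^\top z)$ has the law of $(U_tx+g,\ H_{t+1}^{1/2}x+g')$. Truncation at $\Gamma$ lowers the mean by at most $\mathbb E\psi^2/\Gamma\le C\sqrt\mu$. By (6), inserting the weights $w_i$ lowers the authentic sum by at most $\Gamma\cdot C\mu=C\sqrt\mu$. Outliers contribute nonnegatively to (7). Taking the supremum over $\psi$ gives
$$\alpha F_{\nu,U_t,H_{t+1}}(P)\le|Y_P|/n+C_1\sqrt\mu+o(1).$$
This defines $C_1$, and the choice of $\mu_t$ completes the proof. ∎

**Proof of Theorem 1.** Since $I\succeq H_0\succeq H_1\succeq\dots\succeq0$, we have $\sum_t\|H_t-H_{t+1}\|\le d$. So with probability at least $1-\delta/2$, the random round satisfies $C\|H_t-H_{t+1}\|^{1/2}\le\eta$. Together with Lemmas 4 and 1(i), this gives
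$$\sum_P(\alpha F_{\nu,U_t}(P)-|Y_P|/n)_+\le2\eta .$$
Hence $\hat{\mathcal K}$ contains a net point within $\varepsilon_0$ of $(\nu,U_t)$.

Let $\hat\pi=\sum_P\mathbf 1_P|Y_P|/(n\,\mathrm{vol}(P))$, so that $\int\hat\pi\le1$. By Lemma 1(ii), every member of $\hat{\mathcal K}$ satisfies $\int(\alpha f-\hat\pi)_+\le4\eta$. Any $J$ or fewer members therefore satisfy
$$\alpha\int\max f\le1+4J\eta=1+\delta<2 .$$
Let $\mathcal K'$ be a maximal subset of $\hat{\mathcal K}$ with pairwise distances above $\varepsilon_0$. By Lemma 2(ii), $|\mathcal K'|<J$. Since $\alpha-\delta\le\alpha/(1+\delta)$, the set $\mathcal K'$ is $(\rho+\delta)$-confusable.

Some list thus scores at least $\mathrm{Opt}_{m,L}(\rho+\delta)$ on all of $\mathcal K'$. We lose $\delta/3$ in passing to $\hat{\mathcal K}$, $\delta/3$ in Step 7, and $\delta/3$ in passing to $(\nu,U_t)$. Finally, $(Q_tB_l)^\top V=B_l^\top U_t$. ∎

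**Proof of Proposition 1.** By Lemma 2(ii), a confusable set contains an $\varepsilon_0$-net with fewer than $J$ members. The net is confusable, and its max–min value exceeds that of the whole set by at most $\delta/3$. Directions orthogonal to all its columns carry independent noise and can be dropped, which leaves $D\le Jd$. If $L\ge J$, each member of the net can be given its own $B_l$. So $\mathrm{Opt}_{m,\infty}-\delta/3\le\mathrm{Opt}_{m,L}\le\mathrm{Opt}_{m,\infty}$. ∎

## Appendix B. Proof of Theorem 2

Here constants may depend on all fixed quantities. Put $v^*=\mathrm{Opt}_{m,L}(\rho-\delta)$. Choose a $(\rho-\delta)$-confusable set $\{(\nu_j,U_j)\}_{j\le J}$, in some dimension $D$, with max–min value at most $v^*+\delta/3$. Put $H_j=I-U_j^\top U_j$ and $\delta_0=1/(3J)$.

**Lemma 5.** *Let $\mathcal L$ be a bounded set of linear functionals on the polynomials of degree at most $2m+1$ on $\mathbb R^d$. Suppose that for some $c>0$, we have $\ell(\psi)\ge c\,\mathbb E\psi(g)$ for all $\ell\in\mathcal L$ and all nonnegative $\psi$. Then there is $M$ such that every $\ell\in\mathcal L$ has the form $\ell(\psi)=\mathbb E[q(g)\psi(g)]$ with $0\le q\le M$.*

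*Proof.* The functionals of this form make up a compact convex set with support function $\psi\mapsto M\,\mathbb E\psi_+(g)$. If the claim fails for every $M$, there are $\ell_M\in\mathcal L$ and unit-norm $\psi_M$ with $\ell_M(\psi_M)>M\,\mathbb E(\psi_M)_+$. A subsequential limit $(\ell,\psi)$ has $\psi\le0$, $\psi\ne0$ and $\ell(\psi)\ge0$. This contradicts $\ell(-\psi)\ge c\,\mathbb E[-\psi(g)]>0$. ∎

**Matching the conditional moments.** Define
$$\pi(a)=(\alpha+\delta/2)\max_jf_{\nu_j,U_j}(a)+c'\sum_j\mathbb E_{\nu_j}\big[\varphi(a-U_jx)(1+\|x\|)^{2m+1}\big].$$
The first term has integral less than one, so we can choose $c'>0$ to make $\pi$ a probability density. For fixed $j$, put
$$\ell_a(\psi)=\mathbb E\psi(g)-\frac{\alpha}{\pi(a)}\,\mathbb E_{\nu_j}\big[\varphi(a-U_jx)\,\psi(H_j^{1/2}x+g')\big].$$
The second term of $\pi$ makes these functionals bounded uniformly in $a$. A nonnegative polynomial of degree at most $2m+1$ has degree at most $2m$. So the first term of $\pi$ gives the hypothesis of Lemma 5, with $c=1-\alpha/(\alpha+\delta/2)$. Let $q_a$ be the representing function of least $L^2$ norm, which is a measurable choice.

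Consider the law of $(a,b)$ whose density relative to $\pi(a)\varphi(b)$ is
$$\Upsilon(a,b)=\frac{\alpha}{\pi(a)}\mathbb E_{\nu_j}\Big[\varphi(a-U_jx)\,e^{\langle H_j^{1/2}x,\,b\rangle-\|H_j^{1/2}x\|^2/2}\Big]+q_a(b).\tag{8}$$
Its first term is $\alpha$ times the authentic law of $(a,b)$. Under (8), $a\sim\pi$, and given $a$, the vector $b$ has standard Gaussian moments up to degree $2m+1$.

Expand $\Upsilon$ in Hermite polynomials of $b$. The degree-$l$ part of $e^{\langle u,b\rangle-\|u\|^2/2}$ has squared norm $\|u\|^{2l}/l!$. Since $\alpha p_{\nu_j,U_j}\le\pi$, Jensen's inequality bounds the squared norm of the degree-$l$ part of $\Upsilon$ by
$$2\,\mathbb E\|x\|^{2l}/l!+2M^2\le C^l\qquad(l\ge1).\tag{9}$$
The parts of $\Upsilon-1$ of degree at most $2m+1$ vanish.

**Hard instances.** Among the last $p-D$ coordinates, take $d$ disjoint blocks of size $p'=\lfloor(p-D)/d\rfloor$. Let $E$ have one column in each block. Each column has $\beta'=\lfloor(\beta-D)/d\rfloor$ entries $\pm1/\sqrt{\beta'}$, with uniformly random positions and signs.

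Under the null $\mathbb P_0$, the first $D$ coordinates are $a\sim\pi$, and the remaining part $y'$ is an independent standard Gaussian. Let $\mathbb P_{j,E}$ have density $\Upsilon_E=\Upsilon(a,E^\top y')$ relative to $\mathbb P_0$. This is a Huber instance with signal law $\nu_j$ and
$$V=\begin{pmatrix}U_j\\ EH_j^{1/2}\end{pmatrix}.$$
The matrix $V$ has orthonormal columns and at most $\beta$ nonzero rows.

Let $E'$ be an independent copy of $E$, and put $\zeta=\|E^\top E'\|$. The matrix $E^\top E'$ is diagonal. For corresponding columns $u,u'$, comparing the hypergeometric overlap with a binomial gives
$$\mathbb Ee^{\lambda\beta'\langle u,u'\rangle}\le\exp\big((\beta'^2/p')(\cosh\lambda-1)\big).$$
Taking $\lambda=\pm\min\{1,\sqrt{p'}/\beta'\}$ yields
$$\mathbb Ee^{cr\zeta}\le2ed.\tag{10}$$
By Mehler's formula and (9), the degree-$l$ parts of $\Upsilon_E$ and $\Upsilon_{E'}$ have inner product at most $(C\zeta)^l$ in absolute value. Parts of different degrees are orthogonal.

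**Proof of (a).** The function $\Upsilon$ may fail to be square integrable. Let $\tilde\Upsilon$ be (8) with the expectation restricted to $\|x\|\le\log r$. This changes the $L^1$ norm, and each part of degree at most $2m+1$, by $r^{-\omega(1)}$. The bound (9) still holds, and $\|\tilde\Upsilon\|_2^2\le Ce^{\log^2r}$. When $\zeta\le r^{\kappa-1}$,
$$|\langle\tilde\Upsilon_E-1,\tilde\Upsilon_{E'}-1\rangle|\le r^{-\omega(1)}+2(Cr^{\kappa-1})^{2m+2}=o(1/n).$$

Fix a query. Let $\mathcal B$ be the set of $E$ for which its mean under $\mathbb P_{j,E}$ exceeds its mean under $\mathbb P_0$ by more than $n^{-1/2}$. By Cauchy–Schwarz,
$$\frac1{4n}\le\big\|\mathbb E[\tilde\Upsilon_E-1\mid\mathcal B]\big\|_2^2\le o(1/n)+\frac{Ce^{\log^2r}\Pr(\zeta>r^{\kappa-1})}{\Pr(\mathcal B)^2}.$$
With (10), this gives $\Pr(\mathcal B)\le e^{-\Omega(r^\kappa)}$. The same holds for downward deviations.

Answer every query by its mean under $\mathbb P_0$. For each $j$, all the answers are valid for $\mathbb P_{j,E}$ with probability $1-o(1)$ over $E$. The resulting output does not depend on $(j,E)$.

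Split each $W_l$ into its first $D$ rows $B_l$ and the remaining rows $Z_l$. Then
$$W_l^\top V=B_l^\top U_j+Z_l^\top EH_j^{1/2},\qquad\mathbb E\|Z_l^\top E\|_F^2\le kd/p'=o(1).$$
Whatever the $B_l$ are, some $j$ has $\max_lR(\nu_j,B_l^\top U_j)\le v^*+\delta/3$. For uniform $j$ and random $E$, the algorithm therefore fails with probability at least $1/J-o(1)>\delta_0$. ∎

**Proof of (b).** For each $j$, consider testing $\mathbb P_0$ against $\mathbb P_{j,E}$ with random $E$, from $n'=n+\lceil\log r\rceil$ samples.

We first bound the low-degree advantage, even allowing arbitrary dependence on the first $D$ coordinates. Expand in Hermite polynomials of the other coordinates. A nonzero term of total degree $l$ involves at most $l/(2m+2)$ samples. So there are at most $2^l\,n'^{\,l/(2m+2)}$ ways to distribute its degree among the samples. By (10), $\mathbb E\zeta^l\le(Cl/r)^l$. The squared advantage is thus at most
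$$1+\sum_{1\le l\le r^\kappa}\big(C\,l\,n'^{\,1/(2m+2)}/r\big)^l\le1+\sum_{l\ge1}(Cr^{-\kappa})^l=1+o(1).$$

Now run a successful algorithm on $n$ of the samples. Choose $\varepsilon_0$ as in Appendix A. Take $\tau$ from Lemma 2(i) with $\varepsilon=\varepsilon_0/\sqrt k$, and put $q=\Pr(|g|>\tau)$. Test $j$ reports "planted" if either of the following holds:

1. $\max_lR(\nu_j,B_l^\top U_j)>v^*+\delta/3$.
2. For some normalized nonzero column $u$ of some $Z_l$, more than a $3q$ fraction of the remaining samples have $|\langle u,y'\rangle|>\tau$.

Suppose that the algorithm succeeds under $\mathbb P_{j,E}$. If $\|Z_l^\top EH_j^{1/2}\|\le\varepsilon_0$ for all $l$, the first condition holds. Otherwise, by Lemma 2(i), some column has tail probability at least $5q$, and the second condition holds with probability $1-o(1)$. So test $j$ reports "planted" with probability at least $1-\delta_0-o(1)$.

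Under $\mathbb P_0$, the second condition has probability $o(1)$. The first always fails for some $j$, so for one fixed $j$ it fails with probability at least $1/J=3\delta_0$. That test has advantage at least $2\delta_0-o(1)$. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** A singleton $U\in\mathbb R^D$ matters only through $\gamma=\|U\|^2$, and its best score is $\gamma$. Nonnegative univariate polynomials are sums of squares. So the supremum in (1) is the stated eigenvalue, and $\int f_{\nu,U}=I_m(\gamma)$. This function is continuous with $I_m(1)=1$, which proves the formula.

Taking $\psi(b)=b^{2m}/\mathbb Eg^{2m}$ and keeping two terms of the binomial expansion gives
$$I_m(\gamma)\ge1+m\theta(1-\gamma).\tag{11}$$
This proves the upper bound on $1-\mathrm{Opt}_{m,\infty}$.

On polynomials of degree at most $m$, differentiation has norm $\sqrt m$ in Gaussian $L^2$. Translation by $u$ therefore has norm at most $e^{|u|\sqrt m}$, and so
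$$I_m(\gamma)\le\mathbb E\exp\big(2|x|\sqrt{m(1-\gamma)}\big).$$
For a small enough $c$, this is at most $1/\alpha$ at $\gamma=1-c/m$.

For Gaussian $x$, the law of $b$ given $a$ has variance $1+v$ and a mean distributed as $\sqrt{v\theta\gamma}\,g$. This gives the closed form of $I_1$. ∎

**Corollary 2.** For any two members of a confusable set, the densities $p_{\nu,U}$ and $p_{\nu,U'}$ have total variation distance at most $\rho/\alpha<1$.

(a) By (11), every member has $\|U\|^2\ge1-\rho/(\alpha\theta)$. We may assume that this is positive. Fix a member $U$ and output $B=U/\|U\|$. For another member $U'$, let $u$ be its component orthogonal to $U$. Along $u$, the two laws are $\mathcal N(0,1)$ and $\mathcal N(0,1+\theta\|u\|^2)$. So $\theta\|u\|^2\le C(\rho)$. Finally, $\langle B,U'\rangle^2=\|U'\|^2-\|u\|^2$.

(b) Nonnegative quadratics are sums of squares of affine functions. So for $m=1$ and $U=0$, we have $\int f=1+\theta\le1/\alpha$. This singleton is confusable and has score zero.

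For $m=2$ and $H\neq0$, take $\psi(b)=(b^\top Hb-\operatorname{tr}H)^2/(2\|H\|_F^2)$. It shows that every member has $\theta^2\|H\|_F^2/2\le1/\alpha$.

For two members, put $\Delta=UU^\top-U'U'^\top$. The means of $a^\top\Delta a$ under their laws differ by $\theta\|\Delta\|_F^2$, and both variances are at most $2(1+\theta)^2\|\Delta\|_F^2$. Chebyshev's inequality and the bound on total variation give $\|\Delta\|_F\le C(\rho,\theta)$. With the output $B=U$,
$$\|U^\top U'\|_F^2\ge d-2\sqrt d\,\|H\|_F-\sqrt d\,\|\Delta\|_F .$$
Dividing by $d$ completes the proof. ∎
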